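# Efficient Estimation of Network Treatment Effects Under Partial Interference With Unbounded Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Kang (2022) derived the semiparametric efficiency bound for network treatment effects when cluster sizes are bounded and propensity scores are bounded away from zero. We remove both restrictions and leave the dependence within a cluster arbitrary. An explicit functional replaces the variance of the efficient influence function. It bounds the minimax error from both sides in finite samples, and its constant is sharp at high confidence. The variance bound remains valid if and only if a Lindeberg condition holds. For randomized experiments with bounded outcomes, we find the exact local minimax limit at a fixed confidence level, including when root-$N$ estimation is impossible, and we construct an estimator that adapts to the distribution of cluster sizes. We close with sharp thresholds and constants for direct and indirect effects under Bernoulli assignment.

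## 1 Introduction

### 1.1 Motivation: Efficiency When Clusters Can Be Large

Under partial interference, study units form independent clusters, and a unit's outcome may depend on every treatment in its cluster. Hudgens and Halloran (2008) defined direct and indirect effects for this setting. Park and Kang (2022, Theorem 3.1 of the arXiv version) found the efficient influence function $\varphi$ for a family of such effects, and with it the efficiency bound $V=\mathrm{var}(\varphi)$. Their theorem assumes finitely many cluster types, bounded cluster size and uniform positivity. They point out that efficiency theory is missing for clusters that grow while their members stay arbitrarily dependent. The extensions of Lee et al. (2025) and Li and Matsushita (2026) also bound the cluster size.

A cluster of size $M$ has $2^M$ treatment vectors, so uniform positivity fails as soon as $M$ is unbounded. Then $V$ may be infinite. It may also be finite but dominated by treatment vectors too rare to appear among the $N$ sampled clusters. In neither case does $V$ say how well an effect can be estimated.

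### 1.2 Our Contribution

We develop efficiency theory with no bound on cluster size, no uniform positivity and no exposure mapping.

1. Theorem 3.1 replaces $V$ by an explicit functional $B$ that is always finite. The result holds for every $N$, has a sharp constant at high confidence, and reduces to the variance bound in the setting of Park and Kang.
2. Theorem 3.2 gives a necessary and sufficient condition for the variance bound to remain valid.
3. Theorem 3.3 gives the exact local minimax limit at a fixed confidence level for bounded outcomes. The limit experiment has a Gaussian part, a Poisson part and a part about which the data carry no information.
4. Theorem 4.1 gives one estimator that attains the variance bound in the regular case and the new high-confidence bound otherwise.

The closest earlier work concerns weak overlap. Khan and Tamer (2010) showed that it can rule out root-$N$ estimation. X. Ma and Wang (2020) and Dorn (2025) derived limit laws for particular trimmed estimators. Testa et al. (2025) proved a convolution theorem under decaying overlap, in a regime where the usual augmented estimator stays optimal. Wang et al. (2017), C. Ma et al. (2022) and Mou et al. (2023) determined minimax risks for off-policy estimation up to constant factors. To our knowledge, exact constants outside the Gaussian regime were not known in the fully nonparametric model, even for clusters of size one.

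We borrow several ideas. Matching an estimator to a two-point Hellinger bound goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Van Parys and Zwart (2026) use it to obtain sharp high-confidence constants for a heavy-tailed mean. Our deviation inequality follows the method of Catoni (2012), and an objective similar to $B$ appears in Sun (2021). Gaussian–Poisson limit experiments are studied in general by Janssen et al. (1985).

## 2 Setup

### 2.1 Notation

We observe $N$ independent copies $O_1,\dots,O_N$ of $O=(Y,A,Z)$. The variable $Z$ collects the covariates and the cluster type. It takes values in a standard Borel space and determines the cluster size $M=M(Z)<\infty$. The treatment vector is $A\in\{0,1\}^M$ and the outcome vector is $Y\in\mathbb R^M$. Sums over $a$ run over $\{0,1\}^M$. The size $M$ may be unbounded, and all laws may change with $N$.

For a law $Q$, let $Q_Z$ be the law of $Z$, $e_Q(a\mid z)$ the propensity score and $g_Q(a,z)=E_Q(Y\mid A=a,Z=z)$. We study estimation near a reference law $P^*$ with propensity score $e^*$, outcome regression $g^*$ and conditional covariance $\Sigma^*$. Expectations without a subscript are under $P^*$.

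For $\delta\in(0,1/2)$, define $z_\delta$, $t$ and $u>0$ by
$$z_\delta=\Phi^{-1}(1-\delta/2),\qquad t=\log(2/\delta),\qquad u+(2u)^{1/2}=\log\{1/(2\delta)\}.$$
Then $u<t$, and both $u/t$ and $z_\delta^2/(2t)$ tend to one as $\delta\to0$. In limits over $N$, the level $\delta$ is fixed.

### 2.2 Causal Estimands and the Efficiency Criterion

For known weights $w(a,z)\in\mathbb R^{M(z)}$ and $w_0(z)\in\mathbb R$, the estimand is
$$\tau(Q)=E_Q\{m(Z;g_Q)\},\qquad m(z;g)=w_0(z)+\sum_a w(a,z)^{\rm T}g(a,z).\tag{1}$$
Let $\pi(\cdot\,;\alpha)$ be the mass function of independent Bernoulli($\alpha$) treatments. The direct effect and the indirect effect have $w_0=0$ and, respectively,
$$w_j=\frac{(2a_j-1)\pi(a_{-j};\alpha)}{M},\qquad w_j=\frac{(1-a_j)\{\pi(a_{-j};\alpha)-\pi(a_{-j};\alpha')\}}{M}.$$

Park and Kang's estimands are $\sum_kv_k(p_k)\theta_k$, where $p_k$ is the probability of type $k$ and $\theta_k$ is an effect within that type. They have the form (1) when $v_k(p)$ is proportional to $p$. For other $v_k$, our results apply to the linearization at $P^*$, which has the same influence function. On type $k$, it multiplies the weights by $v_k(p_k^*)/p_k^*$ and sets $w_0=\{v_k'(p_k^*)-v_k(p_k^*)/p_k^*\}\theta_k^*$, up to a constant.

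Write $\tau^*=\tau(P^*)$ and, suppressing the arguments $(A,Z)$,
$$r=\frac{w}{e^*},\qquad \xi=r^{\rm T}(Y-g^*),\qquad s=(r^{\rm T}\Sigma^*r)^{1/2},\qquad \Delta=m(Z;g^*)-\tau^*.$$
The influence function and the bound of Park and Kang are
$$\varphi=\xi+\Delta,\qquad V=E(s^2)+E(\Delta^2).$$

**Assumption 2.1.** (A1) Consistency and conditional ignorability hold. (A2) $e^*(a\mid z)>0$ for all $a$ and $z$. (A3) $\Sigma^*$ is finite, $E(s)<\infty$ and $E(\Delta^2)<\infty$.

Condition (A1) serves only to give (1) its causal meaning. Since $E(s)=E\sum_a(w^{\rm T}\Sigma^*w)^{1/2}$, condition (A3) does not restrict the propensity score.

We measure efficiency over a class $\mathcal P$ by the *minimax radius*
$$R_N(\delta;\mathcal P)=\inf\Big\{x\ge0:\ \sup_{Q\in\mathcal P}Q^N\{|\widehat\tau-\tau(Q)|>x\}\le\delta\ \text{ for some }\widehat\tau\Big\},$$
where estimators may be randomized. In these terms, the variance bound says that the radius is asymptotically at least $z_\delta\,\mathrm{se}_N$, where $\mathrm{se}_N=(V/N)^{1/2}$.

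## 3 Semiparametric Efficiency With Unbounded Cluster Size

### 3.1 Finite-Sample Efficiency

The bound $V$ depends on $P^*$ through $(P_Z^*,e^*,g^*,\Sigma^*)$, and we define neighborhoods through the same objects. Let $\mathcal M(\eta,d)$ consist of the laws $Q$ such that

- (N1) $|dQ_Z/dP^*_Z-1|\le\eta$ and $|e_Q/e^*-1|\le\eta$;
- (N2) $E_Q\{(Y-g^*)(Y-g^*)^{\rm T}\mid A,Z\}\preceq(1+\eta)\Sigma^*$;
- (N3) $E\sum_a|w^{\rm T}(g_Q-g^*)(a,Z)|\le d$.

Let $\mathcal M_{e^*}(\eta,d)$ be the subclass with known propensity score $e_Q=e^*$. Define
$$\psi_b(x)=(b^2+x^2)^{1/2}-b,\qquad B(\epsilon)=B(\epsilon;s,\Delta)=\inf_{b>0}\Big\{\epsilon b+E\psi_b(s)+\frac{E(\Delta^2)}{2b}\Big\},\tag{2}$$
and the remainder
$$\rho(\epsilon)=\inf_{c>0}\Big[\epsilon c/\eta+\{\epsilon E(|\Delta|-c)_+^2\}^{1/2}\Big].$$

**Theorem 3.1 (Efficiency Bound for Arbitrary Cluster Sizes).** *Suppose Assumption 2.1 holds. For every $N\ge1$, $\delta\in(0,1/2)$, $\eta\in(0,1/2]$ and $d\ge B(t/N)$,*
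$$R_N\{\delta;\mathcal M_{e^*}(\eta,d)\}\ \ge\ \frac{1}{1+\eta}B\Big(\frac{u}{N+u}\Big)-2\rho(t/N),$$
$$R_N\{\delta;\mathcal M(\eta,d)\}\ \le\ (1+\eta)^3B(t/N)+4\eta d+2\rho(t/N).$$
*The upper bound is approached by the estimators*
$$\widehat\tau_b=\tau^*+\frac bN\sum_{i=1}^N\operatorname{arsinh}\{\varphi(O_i)/b\},\qquad b>0.$$

Three features of Theorem 3.1 deserve comment.

First, by Lemma A.1, the two values of $B$ differ by a factor of at most $\{(t/u)(1+u/N)\}^{1/2}$, whatever the law. For large $N$ this factor is below two at $\delta=0.05$, and it tends to one as $\delta\to0$. So when $\eta\to0$ and the remainders are negligible, $B(t/N)$ is the sharp high-confidence bound, whether or not the propensity score is known.

Second, the remainders are of a familiar kind. The term $\eta d$ is the product of errors that appears in doubly robust estimation. If $|\Delta|\le C$, then $\rho(t/N)\le Ct/(N\eta)$, however large the clusters are. For a fixed law, $\rho(t/N)=o(N^{-1/2})$ whenever $\eta N^{1/2}\to\infty$.

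Third, replacing $\psi_b(s)$ in (2) by its quadratic approximation $s^2/(2b)$ gives $(2\epsilon V)^{1/2}$. For a fixed law with $0<V<\infty$, Lemma A.1 gives $B(t/N)\sim(2t)^{1/2}\mathrm{se}_N$, the high-confidence form of the variance bound. In general $\psi_b$ is linear for large $s$, so rare treatment vectors contribute a bias rather than a variance. The next result says exactly when this matters.

**Theorem 3.2 (Range of Validity of the Variance Bound).** *Suppose Assumption 2.1 holds, $0<V<\infty$, $\eta\to0$, $d/\mathrm{se}_N\to\infty$ and $\eta d+\rho(1/N)=o(\mathrm{se}_N)$. Let $\mathcal P_N$ be either $\mathcal M(\eta,d)$ or $\mathcal M_{e^*}(\eta,d)$. Then*
$$\liminf_{N\to\infty} R_N(\delta;\mathcal P_N)/\mathrm{se}_N\ge z_\delta\quad\text{for every }\delta\in(0,1/2)$$
*if and only if*
$$E\big[s^2\,1\{s>\gamma(NV)^{1/2}\}\big]=o(V)\quad\text{for every }\gamma>0.\tag{3}$$

Every fixed law with $0<V<\infty$ satisfies (3), and it satisfies the other conditions with $\eta=N^{-1/4}$ and $d=N^{-1/3}$. When clusters grow too fast for (3), some estimator beats the variance bound at high confidence, uniformly over the neighborhood, along a subsequence.

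### 3.2 Exact Local Efficiency

For bounded outcomes we can find the limit at a fixed level $\delta$, over neighborhoods that shrink in total variation.

**Assumption 3.1.** Outcomes lie in $[0,1]$, the propensity score $e^*>0$ is known, and $|w_0(z)|+\sum_a\|w(a,z)\|_1\le C$ for a constant $C$.

Direct and indirect effects satisfy the last condition with $C=2$. Let $\mathcal U(\eta)$ consist of the laws $Q$ with outcomes in $[0,1]$ and propensity score $e^*$ such that
$$|dQ_Z/dP_Z^*-1|\le\eta,\qquad \|Q-P^*\|_{\rm TV}\le\eta.$$
The largest possible value of $s$ is the known function $\bar s=\|r\|_1/2$. Put $\bar B(\epsilon)=B(\epsilon;\bar s,0)$. For a rate $\beta_N>0$, define
$$W=\frac{\bar s}{N\beta_N},\qquad \Gamma_N(\cdot)=N\,E\{\min(W,W^2)\,1(W\in\cdot)\}.$$

A finite measure $\Gamma$ on $[0,\infty]$ determines a limit experiment. Let $\sigma^2=\Gamma\{0\}$, $\omega=\Gamma\{\infty\}$ and $\nu(dx)=\Gamma(dx)/\min(x,x^2)$ on $(0,\infty)$.

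- The parameter is $(\vartheta,h,y)$, where $\vartheta\in\mathbb R$, $|y|\le1$, and $h:(0,\infty)\to[-1,1]$ is measurable with compact support.
- The data are $G\sim N(\vartheta,1)$ and an independent Poisson process $\Pi$ of points $(x,\zeta)\in(0,\infty)\times\{-1,1\}$ with intensity $\nu(dx)\{1+\zeta h(x)\}/2$.
- The target is $\sigma\vartheta+\int xh(x)\,\nu(dx)+\omega y$.

Let $R_\Gamma(\delta)$ be the minimax radius in this experiment. It is nonincreasing in $\delta$.

**Theorem 3.3 (Exact Local Efficiency Bound).** *Suppose Assumption 3.1 holds, $\Gamma_N\to\Gamma$ weakly on $[0,\infty]$, $\eta\to0$ and $\eta N^{1/2}\beta_N\to\infty$. Then, at every continuity point $\delta$ of $R_\Gamma$,*
$$R_N\{\delta;\mathcal U(\eta)\}/\beta_N\to R_\Gamma(\delta).$$

In words, clusters fall into three groups. Those with moderate weights are seen often and give the Gaussian part. Those with weights of order $N\beta_N$ are seen a few times and give the Poisson part. Those with still larger weights are not seen, but they contribute to the estimand. With only the first part, $R_\Gamma(\delta)=\sigma z_\delta$. With only the third, $R_\Gamma(\delta)=\omega$.

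The theorem lists all possible limits when $N^{1/2}\bar B(1/N)\to\infty$. To see this, choose $\beta_N$ so that $\Gamma_N$ has mass one. Every subsequence of $\Gamma_N$ then has a weakly convergent subsequence, and the choice $b=N\beta_N$ in (2) gives $\beta_N\ge\bar B(1/N)/2$.

## 4 An Efficient Estimator for Randomized Experiments

The estimators behind Section 3 depend on the center $P^*$ of the neighborhood. We now construct one that uses only the weights, the design and $\delta$. Let
$$\phi(O;g)=r^{\rm T}\{Y-g(A,Z)\}+m(Z;g).$$
Fix a library $g_1,g_2,\dots$ of $[0,1]^M$-valued functions with $g_1\equiv1/2$. We take it dense, in the sense that every measurable $[0,1]^M$-valued function is an almost sure limit of members. Rational simple functions on a countable generating algebra give such a library for all laws at once. Let $n=\lceil N^{3/4}\rceil$.

1. Choose $j\le N$ to minimize $\sum_{i\le n}1(\bar s_i\le\log N)[r_i^{\rm T}\{Y_i-g_j(A_i,Z_i)\}]^2$. Let $\widetilde g$ equal $g_j$ where $\bar s\le\log N$ and $1/2$ elsewhere.
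2. Choose an integer $\widetilde b\in[N^{1/2},N^2]$ to minimize
$$\frac{bt}{N}+\frac1n\sum_{i\le n}\sum_ae^*(a\mid Z_i)\,\psi_b\{\bar s(a,Z_i)\}.$$
3. Report
$$\widetilde\tau=\frac{\widetilde b}{N-n}\sum_{i>n}\operatorname{arsinh}\{\phi(O_i;\widetilde g)/\widetilde b\}.$$

**Theorem 4.1 (Adaptation to the Distribution of Cluster Sizes).** *Suppose Assumption 3.1 holds and $\eta\to0$.*

*(a) Suppose the law and the weights are fixed, $E(\bar s^2)<\infty$ and $\eta N^{1/2}\to\infty$. Then $N^{1/2}\{\widetilde\tau-\tau(Q_N)\}$ converges weakly to $N(0,V)$ under every sequence $Q_N\in\mathcal U(\eta)$, and*
$$N^{1/2}R_N\{\delta;\mathcal U(\eta)\}\to z_\delta V^{1/2}.$$

*(b) Suppose $\eta N^{1/2}\bar B(1/N)\to\infty$, where the law may change with $N$. Then*
$$\{1-o(1)\}\bar B(u/N)\le R_N\{\delta;\mathcal U(\eta)\}\le\{1+o(1)\}\bar B(t/N),$$
*and $\widetilde\tau$ attains the upper bound.*

By Lemma A.1(iv), a fixed law with $E(\bar s^2)=\infty$ falls under (b) when $\eta\to0$ slowly enough. The two parts therefore cover every fixed law, with no condition on the smoothness of $g^*$ or on the tail of the cluster size.

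## 5 Application: Direct and Indirect Effects Under Bernoulli Assignment

Suppose outcomes lie in $[0,1]$ and, given $Z$, units are treated independently with probability $p\in(0,1)$. Fix $\alpha\in(0,1)$ with $\alpha\ne p$. We consider the direct effect at $\alpha$ and the indirect effect of $\alpha$ against $\alpha'=p$. For these effects let, respectively,
$$\chi(x)=\frac{x}{2\alpha}+\frac{1-x}{2(1-\alpha)},\qquad \chi(x)=\frac{1-x}{2(1-\alpha)}.$$
Define
$$\Lambda(\kappa)=\log\{\alpha^\kappa p^{1-\kappa}+(1-\alpha)^\kappa(1-p)^{1-\kappa}\},\quad \alpha_\kappa=\alpha^\kappa p^{1-\kappa}e^{-\Lambda(\kappa)},\quad I(\kappa)=\kappa\Lambda'(\kappa)-\Lambda(\kappa).$$
In this section $R_N=R_N\{\delta;\mathcal U(\eta)\}$, where $\eta\to0$ slowly enough.

**Corollary 5.1 (Growing Clusters of Equal Size).** *Suppose all clusters have size $M\to\infty$, and let $\bar V=\chi(\alpha_2)^2e^{M\Lambda(2)}$.*

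*(a) If $\{\log N-MI(2)\}/\{4M\Lambda''(2)\}^{1/2}\to x\in[-\infty,\infty]$, then*
$$R_N/(\bar V/N)^{1/2}\to z_\delta\,\Phi(x)^{1/2}.$$

*(b) If $(\log N)/M\to I(\kappa)$ for some $\kappa\in(1,2)$, then*
$$R_N=N^{-1}\exp\{M\Lambda'(\kappa)+o(M)\}.$$

Here $\bar V\sim E(\bar s^2)$ is asymptotically the largest variance bound among laws with bounded outcomes. It gives the right answer up to cluster sizes near $(\log N)/I(2)$. In case (b), strict convexity of $\Lambda$ shows that it overstates the error by a power of $N$. For $p=0.5$ and $\alpha=0.8$ we have $I(2)\approx0.469$, which puts the threshold near $M=15$ when $N=1000$.

The constants $I(1)$ and $I(2)$ are the critical points for sums of random exponentials in Ben Arous et al. (2005), and $I(1)$ is the importance sampling threshold of Chatterjee and Diaconis (2018). Those results describe a weighted average, whereas Corollary 5.1 concerns the best possible estimator.

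**Corollary 5.2 (A Fixed Distribution of Cluster Sizes).**

*(a) Suppose $\mathrm{pr}(M=j)\sim c_0e^{-j\Lambda(\kappa)}$ with $c_0>0$ and $\kappa\in(1,2)$, and $\log(\alpha/p)/\log\{(1-\alpha)/(1-p)\}$ is irrational. Let $R_\kappa$ be $R_\Gamma$ for $\sigma=\omega=0$ and $\nu(dx)=x^{-\kappa-1}dx$. At continuity points of $R_\kappa$,*
$$N^{1-1/\kappa}R_N\to\chi(\alpha_\kappa)\{c_0/\Lambda'(\kappa)\}^{1/\kappa}R_\kappa(\delta).$$
*As $\delta\to0$,*
$$R_\kappa(\delta)\sim\kappa J_\kappa^{1/\kappa}\Big(\frac{t}{\kappa-1}\Big)^{1-1/\kappa},\qquad J_\kappa=\int_0^\infty\psi_1(x)x^{-\kappa-1}dx.$$

*(b) Suppose $\mathrm{pr}(M>j)\sim c_0j^{-c_1}$ with $c_0,c_1>0$. Then, for every $\delta\in(0,1/2)$,*
$$R_N\sim\chi(\alpha)\,c_0\{I(1)/\log N\}^{c_1}.$$

Thus even geometric cluster sizes can rule out root-$N$ estimation, and polynomial tails leave only a logarithmic rate.

## 6 Discussion

Bounded cluster size is not needed for an efficiency theory under arbitrary dependence within clusters. The variance bound is the Gaussian case of a larger family of bounds, and condition (3) marks where it stops being valid.

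The results have three limits. First, the explicit functional $B$ has a sharp constant in general only as $\delta\to0$. At a fixed level the exact constant is $R_\Gamma(\delta)$, for which we have no closed form when the Poisson part is present. Second, Theorems 3.3 and 4.1 assume bounded outcomes and a known design. For observational studies, Theorem 3.1 applies with $P^*$ fitted on independent data, but it requires the fit to satisfy (N1)–(N3). Third, nonlinear type weights $v_k$ are covered only through their linearization.

## Supplementary Material

Section A states four lemmas. Section B uses them to prove the results above, and Section C proves the lemmas.

## A Additional Results

**Lemma A.1 (Properties of $\psi_b$ and $B$).** *Let $\lambda\ge1$, let $s,s'\ge0$ be integrable, and let $D,D'$ be square integrable.*

*(i) We have $x^2/(2b+|x|)\le\psi_b(x)\le\min\{x^2/(2b),|x|\}$. Also $\psi_b(\lambda x)\le\lambda^2\psi_b(x)$ and $\psi_{b+b'}(x+y)\le\psi_b(x)+\psi_{b'}(y)$.*

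*(ii) $B(\epsilon;s,D)\le B(\lambda\epsilon;s,D)\le\lambda^{1/2}B(\epsilon;s,D)$.*

*(iii) $B(\epsilon;s+s',D+D')\le B(\epsilon;s,D)+\{2\epsilon E(s'^2+D'^2)\}^{1/2}$.*

*(iv) For fixed $s$ and $D$, $B(\epsilon;s,D)^2/(2\epsilon)\to E(s^2+D^2)\in[0,\infty]$ as $\epsilon\to0$.*

**Lemma A.2 (Deviation Inequality).** *Let $U_1,\dots,U_n$ be independent copies of an integrable variable $U$, and let $b,x>0$. With probability at least $1-2e^{-x}$,*
$$\Big|\frac bn\sum_{i=1}^n\operatorname{arsinh}(U_i/b)-E(U)\Big|\le\frac{bx}n+E\psi_b(U).$$

**Lemma A.3 (A Least Favorable Pair).** *Let $\eta\in(0,1/2]$, $b_1>0$ and $\epsilon'=u/\{(1+\eta)^2(N+u)\}$. Let $s(A,Z)\ge0$ be integrable, and let $D(Z)$ have mean zero with $|D|\le\eta b_1$. There is $b\ge b_1$ such that $h_1=D/b$ and $h_2=s/(b^2+s^2)^{1/2}$ have the following properties.*

*(i) $E(h_2s)\le B(\epsilon';s,D)\le E(h_1D+h_2s)+\epsilon'b_1$.*

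*(ii) Let $\zeta$ be an independent fair sign, and tilt the law of $(Z,A,\zeta)$ by the densities $(1\pm h_1)(1\pm\zeta h_2)$. For every test between the two tilted laws based on $N$ observations, the error probabilities sum to more than $2\delta$.*

We use (ii) in the standard way. Suppose two laws in $\mathcal P$ are generated from the tilted laws by one Markov kernel, and their estimands differ by $2x$. An estimator with radius below $x$ would give a test with both errors at most $\delta$. Hence $R_N(\delta;\mathcal P)\ge x$.

**Lemma A.4 (The Gaussian Lower Bound).** *Let $P$ share $(P_Z^*,e^*,g^*,\Sigma^*)$ with $P^*$, and let $0<V<\infty$. Suppose that $E_P(k_N)=0$, that $E_P(k_N\mid A,Z)$ depends only on $Z$, that $\sup|k_N|\to0$, and that*
$$E_P\{(NV)^{1/2}k_N-\varphi\}^2=o(V).$$
*If, for each $\vartheta\in\mathbb R$, the class $\mathcal P_N$ contains $(1+\vartheta k_N)P$ for large $N$, then $\liminf R_N(\delta;\mathcal P_N)/\mathrm{se}_N\ge z_\delta$.*

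## B Proofs of the Results in the Main Paper

### B.1 Proof of Theorem 3.1

Fix $c>0$ and put $V_c=E(|\Delta|-c)_+^2$. Let $D$ be $\Delta$ clipped to $[-c,c]$ and then centered. Then
$$|D|\le2c,\qquad E(D^2)\le E(\Delta^2),\qquad E(\Delta-D)^2\le V_c,\qquad E(D\Delta)\ge E(D^2).\tag{4}$$
The last inequality holds because $D$ and $\Delta-D$ are nondecreasing functions of $\Delta$.

*Upper bound.* Let $Q\in\mathcal M(\eta,d)$ and $\mu=r^{\rm T}(g_Q-g^*)=E_Q(\xi\mid A,Z)$. Condition (N3) says that $E|\mu|\le d$. From (1),
$$\tau^*+E_Q(\varphi)-\tau(Q)=E_Q\sum_a(e_Q-e^*)(a\mid Z)\,\mu(a,Z).\tag{5}$$
By (N1), this is at most $(1+\eta)\eta d$ in absolute value.

Take $b_0,b'>0$ and $b=b_0+2c/\eta$. Jensen's inequality, (N2) and Lemma A.1(i) give
$$E_Q\{\psi_b(\xi+D)\mid A,Z\}\le\{b^2+(1+\eta)s^2+D^2+4c|\mu|\}^{1/2}-b\le(1+\eta)\psi_b(s)+\frac{D^2}{2b}+\eta|\mu|.$$
The law of $(A,Z)$ under $Q$ has density at most $(1+\eta)^2$ relative to its law under $P^*$. Writing $\varphi=(\xi+D)+(\Delta-D)$ and using Lemma A.1(i) again,
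$$E_Q\psi_{b+b'}(\varphi)\le(1+\eta)^3\Big\{E\psi_{b_0}(s)+\frac{E(\Delta^2)}{2b_0}\Big\}+(1+\eta)^2\eta d+\frac{(1+\eta)V_c}{2b'}.$$
Apply Lemma A.2 to $\widehat\tau_{b+b'}$ with $x=t$, add the bias (5), and minimize over $b_0$ and $b'$. Since $\eta\le1/2$, the resulting radius is at most
$$(1+\eta)^3B(t/N)+4\eta d+\frac{2tc}{N\eta}+(3tV_c/N)^{1/2}.$$
Minimizing over $c$ proves the upper bound.

*Lower bound.* Given $(Z,A)$ and a sign $\zeta$, generate
$$Y=g^*+\zeta\,\Sigma^*r/s+U,\qquad U\sim N\big(0,\ \Sigma^*-\Sigma^*rr^{\rm T}\Sigma^*/s^2\big),\tag{6}$$
with $0/0=0$. The covariance of $U$ is positive semidefinite by the Cauchy–Schwarz inequality. Whatever the law of $\zeta$, the conditional second moment of $Y-g^*$ is $\Sigma^*$, and $\xi=\zeta s$.

Apply Lemma A.3 with $b_1=2c/\eta$, and let $Q_\pm$ be generated from the two tilted laws by (6). They have propensity score $e^*$ and satisfy (N1) and (N2). They satisfy (N3) because
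$$E|\mu|=E(h_2s)\le B(\epsilon';s,D)\le B(t/N)\le d.$$
Moreover $\tau(Q_\pm)=E\{(1\pm h_1)(\tau^*+\Delta\pm h_2s)\}$. By (4), Lemma A.3(i) and Lemma A.1(iii),
$$\frac{\tau(Q_+)-\tau(Q_-)}2=E(h_1\Delta+h_2s)\ge B(\epsilon')-(2\epsilon'V_c)^{1/2}-\frac{2\epsilon'c}{\eta}.$$
Finally, $\epsilon'\le t/N$, and $B(\epsilon')\ge B\{u/(N+u)\}/(1+\eta)$ by Lemma A.1(ii). Lemma A.3(ii) and optimization over $c$ finish the proof. ∎

### B.2 Proof of Theorem 3.2

Suppose (3) holds. Choose $\gamma_N\to0$ so slowly that (3) holds with $\gamma=\gamma_N$. Since $\rho(1/N)=o(\mathrm{se}_N)$, we can choose $c=o\{\eta(NV)^{1/2}\}$ with $V_c=o(V)$. Let $P$ be generated by (6) with a fair sign, and put
$$k_N=\big[\zeta s\,1\{s\le\gamma_N(NV)^{1/2}\}+D\big]/(NV)^{1/2}.$$
This function satisfies the conditions of Lemma A.4. For fixed $\vartheta$ and large $N$, the law $(1+\vartheta k_N)P$ has propensity score $e^*$ and satisfies (N1), because $|D|\le2c$. It satisfies (N2), because it is again generated by (6). It satisfies (N3), because $|\mu|\le2|\vartheta|s^2/(NV)^{1/2}$ and so $E|\mu|\le2|\vartheta|\,\mathrm{se}_N$. Lemma A.4 gives the variance bound.

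Suppose (3) fails. Then there are $\gamma>0$ and $\lambda\in(0,1)$ such that $E\{s^21(s>x_N)\}\ge\lambda V$ along a subsequence, where $x_N=\gamma(NV)^{1/2}$. By Lemma A.1(i),
$$\psi_b(s)\le s^21(s\le x_N)/(2b)+s^2/x_N.$$
Along the subsequence, therefore,
$$B(t/N)\le\big[\{2t(1-\lambda)\}^{1/2}+1/\gamma\big]\,\mathrm{se}_N.$$
The bracket is less than $z_\delta$ for small $\delta$. Since $\rho(t/N)\le t\rho(1/N)$ and eventually $d\ge B(t/N)$, the upper bound of Theorem 3.1 shows that the variance bound fails. ∎

### B.3 Proof of Theorem 3.3

Assumption 3.1 gives $E(\bar s\mid Z)\le C/2$. Choose $\gamma_N\to0$ so slowly that $\Gamma_N[0,\gamma_N]\to\sigma^2$ and $\Gamma_N(1/\gamma_N,\infty)\to\omega$.

*Step 1: a joint limit.* Let $(W_i,\zeta_i)$ be independent and identically distributed, with signs $\zeta_i$. Suppose the law of $W_i$ has density in $[1-\eta,1+\eta]$ relative to its law under $P^*$. Let $\Pi_N$ be the point process of the $N$ pairs, and suppose its mean measure converges vaguely on $(0,\infty)\times\{-1,1\}$ to a measure $\bar\nu$. Put
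$$U_i=\zeta_iW_i1(W_i\le\gamma_N),\qquad S_0=\sum_iU_i.$$
We claim that $S_0$ minus its mean and $\Pi_N$ converge jointly to a $N(0,\sigma^2)$ variable and an independent Poisson process with intensity $\bar\nu$.

Let $f$ be continuous with compact support and $v\in\mathbb R$. For large $N$, at most one of $U_1$ and $f(W_1,\zeta_1)$ is nonzero. Taking expectations under the law of the pair,
$$Ee^{\mathrm ivU_1+\mathrm if}=1+\mathrm ivE(U_1)+\frac1N\Big\{-\frac{v^2\sigma^2}2+\int(e^{\mathrm if}-1)\,d\bar\nu+o(1)\Big\}.$$
Since $|E(U_1)|\le C/(N\beta_N)=o(N^{-1/2})$, taking logarithms and multiplying by $N$ proves the claim.

*Step 2: lower bound.* Keep the law of $(A,Z)$, and keep the conditional law of $Y$ where $\bar s\le C/\eta$. Elsewhere, draw a sign $\zeta$ and set
$$Y_j=\{1+\zeta\operatorname{sign}(r_j)\}/2,\qquad\text{so that}\qquad r^{\rm T}(Y-1/2)=\zeta\bar s.\tag{7}$$
By Markov's inequality $\mathrm{pr}(\bar s>C/\eta)\le\eta$, so every such law lies in $\mathcal U(\eta)$.

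Take $\theta=(\vartheta,h,y)$ with $h$ continuous and $|h|<1$. Let $Q_\theta$ be the law in which $\zeta$ has conditional mean
$$h_N(W)=(\vartheta/\sigma)W1(W\le\gamma_N)+h(W)+y1(W>1/\gamma_N).$$
This lies in $[-1,1]$ for large $N$. If $\sigma=0$, omit the first term here and the Gaussian factor below.

The set $\{\bar s\le C/\eta\}$ is negligible. On it, $W\to0$ uniformly, and it contributes at most $C^2/(N\eta^2\beta_N^2)=o(1)$ to $NE(W^2)$. Hence
$$\frac{\tau(Q_\theta)-\tau(Q_0)}{\beta_N}=NE\{Wh_N(W)1(\bar s>C/\eta)\}\to\sigma\vartheta+\int xh\,d\nu+\omega y.$$

With probability tending to one no $W_i$ exceeds $1/\gamma_N$, since $N\,\mathrm{pr}(W>1/\gamma_N)\le\gamma_N\Gamma_N[0,\infty]$. Also $\sum_iU_i^2\to\sigma^2$ in probability, since its variance is $O(\gamma_N^2)$. By Step 1 and a Taylor expansion, under $Q_0$ the likelihood ratio converges jointly with $(S_0/\sigma,\Pi_N)$ to
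$$L_\theta=\exp(\vartheta G-\vartheta^2/2)\prod_{(x,\zeta)\in\Pi}\{1+\zeta h(x)\}.$$
This is the likelihood ratio of the limit experiment, and it has mean one.

Suppose that, along a subsequence, estimators $\widehat\tau$ have radius $x\beta_N$ over $\mathcal U(\eta)$. Put $T_N=\{\widehat\tau-\tau(Q_0)\}/\beta_N$. Along a further subsequence, $(T_N,S_0/\sigma,\Pi_N)$ converges under $Q_0$ to some $(T,G,\Pi)$ with $T\in[-\infty,\infty]$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), $T_N$ converges under $Q_\theta$ to the law $E\{1(T\in\cdot)L_\theta\}$.

This is the law under $\theta$ of the randomized estimator that draws from the conditional law of $T$ given $(G,\Pi)$. By the portmanteau theorem, that estimator misses the target by more than $x$ with probability at most $\delta$. Replacing infinite values by zero does not increase this probability.

A general $h$ is an $L_1(\nu)$ limit of continuous functions with absolute value below one and a common compact support. The Poisson laws then converge in total variation and the targets converge, so the guarantee extends to all parameters. Thus $x\ge R_\Gamma(\delta)$.

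*Step 3: upper bound.* Fix $\delta'<\delta$ and $x>R_\Gamma(\delta')$. Let $T$ have radius $x$ at level $\delta'$ in the limit experiment. We simulate its input from the data.

Fix a small $\gamma>0$. Partition $(\gamma,1/\gamma]$ into finitely many intervals of length at most $\gamma/\{1+\nu(\gamma,1/\gamma]\}$. Choose $\gamma$ and the intervals so that no endpoint is an atom of $\nu$. Draw signs with $E(\zeta_i\mid O_i)=r_i^{\rm T}(Y_i-1/2)/\bar s_i$, and put
$$S_1=\sum_i\zeta_iW_i1(\gamma_N<W_i\le\gamma).$$
Let $G'=S_0/\sigma+\gamma G_0$, where $G_0$ is an independent standard normal. If $\sigma=0$, instead add $S_0$ to $S_1$ and let $G'=G_0$.

To form $\Pi'$, move each point of $\Pi_N$ in one of the intervals to a location drawn from $\nu$ conditioned on that interval, keeping its sign. Discard points outside the intervals or in $\nu$-null intervals. Outside $(\gamma,1/\gamma]$, add an independent Poisson process with $h=0$. The estimator is
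$$\widehat\tau=\frac1N\sum_im(Z_i;1/2)+\beta_N\{S_1+T(G',\Pi')\}.$$

Take any sequence $Q=Q_N\in\mathcal U(\eta)$. Then
$$\tau(Q)=E_Qm(Z;1/2)+\beta_NNE_Q(\zeta W).$$
The first term is estimated with error $O_P(N^{-1/2})=o_P(\beta_N)$.

It suffices to bound the error along a subsequence of an arbitrary subsequence. We may therefore assume that $NE_Q\{\zeta W1(W>1/\gamma)\}$ converges, and that the mean measure of $\Pi_N$ converges vaguely. The limit measure has first marginal $\nu$, so it equals $\nu(dx)\{1+\zeta h_0(x)\}/2$ for some $|h_0|\le1$. Let $h$ be the $\nu$-average of $h_0$ on each interval, and zero elsewhere. Let $\vartheta_N=E_Q(S_0)/\sigma$, or zero if $\sigma=0$.

By the choice of lengths, $\int_{(\gamma,1/\gamma]}xh_0\,d\nu$ is within $\gamma$ of $\int xh\,d\nu$. The limit of $NE_Q\{\zeta W1(W>1/\gamma)\}$ is at most $\omega+\Gamma(1/\gamma,\infty)$ in absolute value. Hence, for some $|y|\le1$,
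$$\Big|NE_Q(\zeta W)-E_Q(S_1)-\Big(\sigma\vartheta_N+\int xh\,d\nu+\omega y\Big)\Big|\le\gamma+\Gamma(1/\gamma,\infty)+o(1).$$
Also $\mathrm{var}_Q(S_1)\le\Gamma(0,\gamma]+o(1)$.

By Step 1, $G'-\vartheta_N$ and the numbers of points of each sign in each interval converge jointly to independent normal and Poisson variables. The Gaussian smoothing makes their joint densities converge pointwise, so the convergence holds in total variation by Scheffé's lemma. The laws $N(0,1+\gamma^2)$ and $N(0,1)$ are within $\gamma^2$ in total variation. So the law of $(G',\Pi')$ is within $\gamma^2+o(1)$ of the law in the limit experiment at $(\vartheta_N,h,y)$.

It follows that $T$ is within $x$ of that target with probability at least $1-\delta'-\gamma^2-o(1)$. The quantities $\gamma$, $\Gamma(0,\gamma]$ and $\Gamma(1/\gamma,\infty)$ do not depend on the sequence $Q_N$, and they vanish as $\gamma\to0$. Chebyshev's inequality for $S_1$ now gives $\limsup R_N\{\delta;\mathcal U(\eta)\}/\beta_N\le x$. Let $x\downarrow R_\Gamma(\delta')$ and then $\delta'\uparrow\delta$. ∎

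### B.4 Proof of Theorem 4.1

*Step 1: the first $n$ clusters.* For $Q\in\mathcal U(\eta)$, define
$$L_Q(g)=E_Q\big[1(\bar s\le\log N)\{r^{\rm T}(Y-g)\}^2\big],\qquad F_Q(b)=bt/N+E_Q\psi_b(\bar s).$$
The summands used to choose $\widetilde g$ lie in $[0,4\log^2N]$. By Hoeffding's inequality and a union bound, all $N$ averages are within $1/\log N$ of their means, except with probability $o(1)$.

The summands used to choose $\widetilde b$ lie in $[0,C]$ and have variance at most $CF_Q(b)$. Also $F_Q(b)\ge N^{-1/2}$ on the grid. By Bernstein's inequality, the empirical criterion has relative error at most $1/\log N$ on the whole grid, except with probability at most
$$2N^2\exp\{-N^{1/4}/(3C\log^2N)\}.$$
Rounding any $b\le N^2$ up to the grid increases $F_Q$ by at most $2tN^{-1/2}$. For $b>N^2$ and large $N$, we have $F_Q(b)>t+C\ge F_Q(N)$. Thus, outside an event of probability at most $\delta_N=o(1)$, uniformly in $Q$,
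$$L_Q(\widetilde g)\le\min_{j\le N}L_Q(g_j)+o(1),\qquad F_Q(\widetilde b)\le\{1+o(1)\}\bar B(t/N)+O(N^{-1/2}).\tag{8}$$
We condition on the first $n$ clusters and assume (8). Since the design is known, $E_Q\phi(O;\widetilde g)=\tau(Q)$.

*Step 2: part (a).* Both $|\phi(O;g)|$ and $|r^{\rm T}(Y-g)|$ are at most $H=2\bar s+C$. The variable $H^2$ is uniformly integrable over $\mathcal U(\eta)$, and $\|Q-P^*\|_{\rm TV}\to0$. So $E_Q(f)-E(f)\to0$ uniformly over $|f|\le H^2$. By (8), for each fixed $j$,
$$E\{r^{\rm T}(\widetilde g-g^*)\}^2\le E\{r^{\rm T}(g_j-g^*)\}^2+o(1).$$
By density of the library and dominated convergence, the left side tends to zero.

The difference $\phi(O;g^*)-\phi(O;\widetilde g)$ is $r^{\rm T}(\widetilde g-g^*)$ centered given $Z$. It therefore tends to zero in $L_2(P^*)$, and $\mathrm{var}_Q\,\phi(O;\widetilde g)\to V$. By the Lindeberg–Feller theorem, the average of $\phi(O_i;\widetilde g)$ over $i>n$ has the stated normal limit.

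We have $|b\operatorname{arsinh}(x/b)-x|\le|x|\min(1,x^2/b^2)$ and $\widetilde b\ge N^{1/2}$. So the expected absolute difference between this average and $\widetilde\tau$, multiplied by $N^{1/2}$, is at most
$$2E\{H^2\min(N^{1/2}/H,\ H/N^{1/2})\}\to0.$$
This proves the normal limit and the upper bound on the radius.

The lower bound is trivial if $V=0$. Otherwise choose $c_N\to\infty$ with $c_N=o(\eta N^{1/2})$, and apply Lemma A.4 with $P=P^*$ and
$$k_N=\{\xi1(\bar s\le c_N)+\Delta\}/(NV)^{1/2}.$$
The tilted laws lie in $\mathcal U(\eta)$ because $\sup|k_N|=o(\eta)$.

*Step 3: part (b).* Fix $\gamma>0$, and write $\phi=\phi(O;\widetilde g)$ and $b=\widetilde b$. Where $\bar s>\log N$, we have $|\phi|\le\bar s+C$, so $\psi_b(\phi)\le(1+C/\log N)^2\psi_b(\bar s)$. Where $\bar s\le\log N$,
$$\psi_b(\phi)\le\frac{(1+\gamma)\{r^{\rm T}(Y-\widetilde g)\}^2+(1+1/\gamma)C^2}{2b},\qquad \frac{\bar s^2}{2b}\le\Big(1+\frac{\log N}b\Big)\psi_b(\bar s).$$
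Since $L_Q(g_1)\le E_Q\{\bar s^21(\bar s\le\log N)\}$, the first part of (8) gives
$$E_Q\psi_b(\phi)\le\{1+\gamma+o(1)\}E_Q\psi_b(\bar s)+O(N^{-1/2}).$$
Apply Lemma A.2 with $x=\log\{2/(\delta-\delta_N)\}=t+o(1)$, and use the second part of (8). With probability at least $1-\delta$,
$$|\widetilde\tau-\tau(Q)|\le\{1+\gamma+o(1)\}\bar B(t/N)+O(N^{-1/2}).$$
The last term is $o\{\bar B(t/N)\}$ and $\gamma$ is arbitrary, which proves the upper bound.

For the lower bound, apply Lemma A.3 with $D=0$ and $s=\bar s1(\bar s>C/\eta)$. Generate outcomes by (7) where $\bar s>C/\eta$, and from $P^*$ elsewhere. Letting $b_1\downarrow0$ and using Lemma A.1(ii) and (iii),
$$R_N\{\delta;\mathcal U(\eta)\}\ge\bar B(\epsilon')-(2\epsilon')^{1/2}C/\eta=\{1-o(1)\}\bar B(u/N).\qquad∎$$

### B.5 Proof of Corollaries 5.1 and 5.2

Let $\ell=\pi(A;\alpha)/\pi(A;p)$, and let $\bar A$ be the treated fraction. For the direct effect, $\bar s=\chi(\bar A)\ell$. For the indirect effect, $|\bar s-\chi(\bar A)\ell|\le1/\{2(1-p)\}$.

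We may replace $\bar s$ by $\chi(\bar A)\ell$ in both cases. By Lemma A.1(iii), this changes $\bar B(v/N)$ by $O(N^{-1/2})$ for fixed $v$. For $\Gamma_N$, it suffices to test against functions $f$ that are Lipschitz and eventually constant. Then $F(x)=\min(x,x^2)f(x)$ has $|F'(x)|=O(x)$. Both $E(W)$ and the change in $W$ are $O\{1/(N\beta_N)\}$, so $\int f\,d\Gamma_N=NEF(W)$ changes by $O\{1/(N\beta_N^2)\}$. This is $o(1)$ for every rate used below.

Let $E_\kappa$ keep the law of $M$ and make the treatments independent Bernoulli($\alpha_\kappa$). For any function $G$,
$$E\{\ell^\kappa G(A)\mid M\}=e^{M\Lambda(\kappa)}E_\kappa\{G(A)\mid M\}.\tag{9}$$
Under $E_\kappa$, the variable $\log\ell$ is a sum of $M$ independent terms with mean $\Lambda'(\kappa)$ and variance $\Lambda''(\kappa)$.

*Corollary 5.1(a).* Take $\beta_N=(\bar V/N)^{1/2}$. By (9),
$$\int f\,d\Gamma_N=\chi(\alpha_2)^{-2}E_2\{\chi(\bar A)^2\min(1,1/W)f(W)\}.$$
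Under $E_2$, we have $\bar A\to\alpha_2$ in probability. By the central limit theorem, $(\log W)/\{M\Lambda''(2)\}^{1/2}$ converges weakly to $N(0,1)-x$. So $W$ converges weakly to a law with mass $\Phi(x)$ at zero and the rest at infinity. Hence $\Gamma$ is a point mass of size $\Phi(x)$ at zero, and Theorem 3.3 applies.

*Corollary 5.1(b).* Put $b=e^{M\Lambda'(\kappa)}$ and fix $v>0$. Since $\psi_b(x)\le x^\kappa b^{1-\kappa}$, equation (9) gives $E\psi_b(\bar s)=O(be^{-MI(\kappa)})$. Hence $\bar B(v/N)\le be^{o(M)}/N$.

Consider the event that $|\log(\ell/b)|\le M^{2/3}$ and $\chi(\bar A)\ge\chi(\alpha_\kappa)/2$. Its probability under $E_\kappa$ tends to one. By (9), its probability $p_N$ under the design is at least $e^{-o(M)}/N$. On this event, $\bar s\ge b_0$ for some $b_0=be^{-o(M)}$. Separating scales above and below $b_0$ in (2) gives
$$\bar B(v/N)\ge b_0\min(v/N,\ p_N/3)\ge be^{-o(M)}/N.$$
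Since $2\Lambda'(\kappa)>I(\kappa)$, this dominates $N^{-1/2}$, and Theorem 4.1(b) applies.

*Corollary 5.2(a).* Take $\beta_N=\chi(\alpha_\kappa)\{c_0/\Lambda'(\kappa)\}^{1/\kappa}N^{1/\kappa-1}$ and $b=N\beta_N$. For $f\ge0$, put $F_c(x)=e^{-\kappa x}F(ce^x)$. By (9),
$$\int f\,d\Gamma_N=Nb^{-\kappa}\sum_j\mathrm{pr}(M=j)e^{j\Lambda(\kappa)}E_\kappa\{F_{\chi(\bar A)}(\log\ell-\log b)\mid M=j\}.$$
The functions $F_c$ are jointly continuous and decay exponentially at $\pm\infty$, uniformly for bounded $c$. Each term of the sum tends to zero as $b\to\infty$. By Hoeffding's inequality, the tilted probabilities of $|\bar A-\alpha_\kappa|>\gamma$ are summable in $j$, so these events contribute $o(1)$. Off these events, $F_{\chi(\bar A)}$ lies between the infimum and the supremum of $F_{\chi(a)}$ over $|a-\alpha_\kappa|\le\gamma$.

We apply the key renewal theorem to these two envelopes. It states that $\sum_jE\,G(S_j-x)\to\mu^{-1}\int G$ as $x\to\infty$, for a nonarithmetic random walk $S_j$ with mean step $\mu>0$ and a directly Riemann integrable $G$ (Feller, 1971, Section XI.9). The irrationality condition makes our walk nonarithmetic. Letting $\gamma\to0$, the sum tends to
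$$\frac{c_0}{\Lambda'(\kappa)}\int F_{\chi(\alpha_\kappa)}(x)\,dx=\frac{c_0\chi(\alpha_\kappa)^\kappa}{\Lambda'(\kappa)}\int_0^\infty F(x)x^{-\kappa-1}dx.$$
The constant in front equals $b^\kappa/N$. So $\Gamma$ is as stated, and Theorem 3.3 gives the first claim.

The function $\psi_\lambda(x)/\min(x,x^2)$ is continuous on $[0,\infty]$. Hence $NE\psi_\lambda(W)\to J_\kappa\lambda^{1-\kappa}$. By convexity in $\lambda$, the infima also converge:
$$\frac{\bar B(v/N)}{\beta_N}=\inf_{\lambda>0}\{v\lambda+NE\psi_\lambda(W)\}\to\kappa J_\kappa^{1/\kappa}\Big(\frac v{\kappa-1}\Big)^{1-1/\kappa}.$$
Theorem 4.1(b) places $R_\kappa(\delta)$ between the values at $v=u$ and $v=t$. This holds at continuity points and, by monotonicity, at all $\delta$. Since $u/t\to1$, the second claim follows.

*Corollary 5.2(b).* Let $j_N=(\log N)/I(1)$ and $\beta_N=c_0j_N^{-c_1}$. Note that $I(1)=\Lambda'(1)$ and $\log(N\beta_N)\sim\log N$. By (9),
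$$\int f\,d\Gamma_N=\beta_N^{-1}E_1\{\chi(\bar A)\min(1,W)f(W)\}.$$
Split the expectation by cluster size.

- For $M>(1+\gamma)j_N$, Chebyshev's inequality gives $W\to\infty$ and $\bar A\to\alpha$ in probability, uniformly in $M$. The contribution tends to $(1+\gamma)^{-c_1}\chi(\alpha)f(\infty)$.
- For $M\le(1-\gamma)j_N$, use $\min(1,W)\le W^{\kappa-1}$. The contribution is $O\{\beta_N^{-1}e^{(1-\gamma)j_N\Lambda(\kappa)}(N\beta_N)^{1-\kappa}\}$. This is $o(1)$ for $\kappa>1$ close to one, because $\Lambda(\kappa)/(\kappa-1)\to I(1)$.
- The remaining sizes contribute $O(\gamma)+o(1)$.

Letting $\gamma\to0$ shows that $\Gamma$ is a point mass of size $\chi(\alpha)$ at infinity, and Theorem 3.3 applies. ∎

## C Proofs of the Lemmas in Section A

### C.1 Proof of Lemma A.1

The first two claims in (i) follow from $\psi_b(x)=x^2/\{b+(b^2+x^2)^{1/2}\}$. The third is the triangle inequality in $\mathbb R^2$.

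Put $\Psi(b)=E\psi_b(s)+E(D^2)/(2b)$. Then $\Psi$ is nonincreasing, and $2b\Psi(b)$ increases to $E(s^2+D^2)$. In particular $\Psi(b/\lambda^{1/2})\le\lambda^{1/2}\Psi(b)$, which gives (ii).

For (iii), evaluate (2) at $b+b'$. Use (i) and $(D+D')^2/(b+b')\le D^2/b+D'^2/b'$, and then minimize over $b$ and $b'$.

The upper bound in (iv) follows from (i). For the lower bound, take $0<V'<E(s^2+D^2)$ and $b_0$ with $2b_0\Psi(b_0)\ge V'$. Separating $b\ge b_0$ from $b<b_0$ gives $B\ge\min\{(2\epsilon V')^{1/2},\Psi(b_0)\}$. The first term is the smaller one for small $\epsilon$. ∎

### C.2 Proof of Lemma A.2

We have the identity $\exp\{\pm\operatorname{arsinh}(U/b)\}=1+\{\psi_b(U)\pm U\}/b$. Its mean is at most $\exp[\{E\psi_b(U)\pm E(U)\}/b]$. For each sign, apply Markov's inequality to the product over $i$. ∎

### C.3 Proof of Lemma A.3

The function
$$H(b)=E\{1-b/(b^2+s^2)^{1/2}\}+E(D^2)/(2b^2)$$
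is continuous and tends to zero as $b\to\infty$. Let $b$ be the smallest number with $b\ge b_1$ and $H(b)\le\epsilon'$. Either $b=b_1$ or $H(b)=\epsilon'$, so $b\{\epsilon'-H(b)\}\le\epsilon'b_1$.

*Part (i).* Direct calculation gives
$$E(h_1D+h_2s)=E\psi_b(s)+\frac{E(D^2)}{2b}+bH(b)\ge B(\epsilon';s,D)-\epsilon'b_1.$$
For any $b'>0$, the Cauchy–Schwarz inequality gives $h_2s+b'(1-h_2^2)^{1/2}\le(b'^2+s^2)^{1/2}$. Since $E\{1-(1-h_2^2)^{1/2}\}\le H(b)\le\epsilon'$, we get $E(h_2s)\le\epsilon'b'+E\psi_{b'}(s)$. This proves the other inequality.

*Part (ii).* The two densities are $qe^{\pm\lambda}$, where
$$q=\{(1-h_1^2)(1-h_2^2)\}^{1/2},\qquad \lambda=\operatorname{artanh}h_1+\zeta\operatorname{artanh}h_2.$$
As $|h_1|\le\eta$, we have $1-(1-h_1^2)^{1/2}\le h_1^2/(2-\eta^2)\le(1+\eta^2)h_1^2/2$. Therefore
$$1-E(q)\le(1+\eta^2)H(b)<\frac{u}{(1+\eta)(N+u)}.$$
It follows that $v=N\{1/E(q)-1\}$ satisfies $v<u/(1+\eta)$.

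Let $E_q$ denote expectation under the density $q/E(q)$. From $E(q\cosh\lambda)=1$ and $\cosh\lambda\ge1+\lambda^2/2$, we get $E_q(\lambda^2)\le2v/N$. Next, $q|h_1|\le q|\operatorname{artanh}h_1|\le|h_1|$ and $E(h_1)=0$, so
$$|E(q\lambda)|=|E(q\operatorname{artanh}h_1-h_1)|\le\eta\{1-E(q)\}.$$
Thus $|E_q(\lambda)|\le\eta v/N$. For $N$ independent copies, $E_q|\sum_i\lambda_i|\le\eta v+(2v)^{1/2}$.

The smallest sum of error probabilities is the integral of the minimum of the two product densities. By Jensen's inequality and $\{E(q)\}^N\ge e^{-v}$, this integral satisfies
$$\{E(q)\}^NE_q\exp\Big(-\Big|\sum_i\lambda_i\Big|\Big)\ge\exp\{-(1+\eta)v-(2v)^{1/2}\}>\exp\{-u-(2u)^{1/2}\}=2\delta.\qquad∎$$

### C.4 Proof of Lemma A.4

The law $Q_\vartheta=(1+\vartheta k_N)P$ has propensity score $e^*$. By (5),
$$\tau(Q_\vartheta)-\tau^*=\vartheta E_P(\varphi k_N)=\{\vartheta+o(1)\}\,\mathrm{se}_N.$$
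Since $NE_P(k_N^2)\to1$ and $\sup|k_N|\to0$, the log likelihood ratio is $\vartheta\sum_ik_N(O_i)-\vartheta^2/2+o_P(1)$, and the sum converges weakly to $N(0,1)$.

Under these conditions, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, for all estimators and along every subsequence,
$$\sup_{\Theta\text{ finite}}\ \liminf_N\ \max_{\vartheta\in\Theta}Q_\vartheta^N\{|\widehat\tau-\tau(Q_\vartheta)|>x\,\mathrm{se}_N\}\ge2\{1-\Phi(x)\}.$$
The right side exceeds $\delta$ for every $x<z_\delta$. ∎
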